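# Short Descriptions of Weight Constrained Maximum Split Partitions, and Short Proofs for Subset Sum

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $N$ entities with positive integer weights and arbitrary dissimilarities be classified into $M$ clusters of weight at most $\bar w$. We show that, if this is feasible, some partition of maximum split can be rebuilt in polynomial time from the data and a word of $O(M^3\log^4(M\bar w))$ bits. Given the word, each single-linkage cluster is placed by a trigonometric rule which looks only at its own index and weight. The same method gives Subset Sum with target $t$ certificates of $O(\log^4 t)$ bits, which answers a question of Włodarczyk (2024). Similar certificates follow for knapsack, for bin-packing with few bins and for 0-1 programs with few equations. We also show that, for sums of $B$ bits, local rules of this kind need $\Omega(B^2/\log B)$ bits in the worst case.

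**Résumé:** On répartit $N$ objets, de poids entiers positifs, en $M$ classes de poids au plus $\bar w$. Si le problème est réalisable, une partition d'écart maximum se reconstruit en temps polynomial à partir des données et d'un mot de $O(M^3\log^4(M\bar w))$ bits. La même méthode fournit des certificats de $O(\log^4 t)$ bits pour le problème de la somme de sous-ensemble de cible $t$.

**Keywords:** Split; Cluster weight; Bin-packing; Subset Sum; Certificate; Zero-sum free sequence.

## 1. Introduction

An optimal partition can often be described much more briefly than by listing its clusters. A maximum split partition is given by a level of the single-linkage dendrogram, and a minimum variance partition by its centroids, up to ties. Weight constraints appear to destroy such descriptions. Hansen, Jaumard and Musitu (1990) showed that one must then pack single-linkage clusters into $M$ bins. For cardinality constraints they did so by dynamic programming, with about $N^M$ states. Their solution is recorded as a sequence of decisions, one for each single-linkage cluster.

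Whether so many decisions are needed is a question about the complexity of packing itself. With unary data, bin-packing is W[1]-hard in the number of bins (Jansen, Kratsch, Marx and Schlotter 2013), and its exact place among the parameterized classes is still open (see arXiv:2612.16622). With binary data the question arises already for two bins. Włodarczyk (2024) asked whether Subset Sum has certificates, checkable in polynomial time, whose length is polynomial in the number of bits of *one* input number. He showed that this is equivalent to the corresponding question for 0-1 programs with few constraints, and gave evidence of hardness for the analogue in permutation groups. Certificates of this kind had been studied by Drucker, Nederlof and Santhanam (2016). They exist when items may be repeated freely, because some solution then uses few distinct items (Eisenbrand and Shmonin 2006). That argument fails when each item is available once.

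In this paper we answer Włodarczyk's question positively. The certificate is mainly a list of frequencies. It defines a sum of sines, whose sign tells each item what to do. For clustering, it follows that the cluster totals of any partition can be reproduced, with no loss of split, by a partition with a short description. This covers weight constraints and separation simultaneously, and also the variance criterion for integer points in low dimension.

The proof has three steps.

1. The solution is made unique. The idea of isolation is due to Mulmuley, Vazirani and Vazirani (1987). Our recursion on halves adapts those of Agrawal, Gurjar, Korwar and Saxena (2015) and of van Melkebeek and Prakriya (2019).
2. A unique solution is shown to be correlated with a single sine, under every weighting of the items which is not too concentrated. This is the central observation. Fourier inversion is a standard tool for subset sums (e.g., Lokshtanov and Nederlof 2010), and lists of frequencies serve as certificates for a lattice problem in Aharonov and Regev (2005).
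3. The weak correlations are combined by boosting (Freund and Schapire 1997), whose use for compression goes back to Freund (1995).

Definitions are given in Section 2. The main theorem is stated in Section 3, where its consequences are derived. The decoding algorithm is presented in Section 4, and the word it needs is constructed in Section 5. Section 6 contains an example, Section 7 a lower bound and Section 8 conclusions.

The results concern the description and verification of solutions, and give no faster way to find them. Weights must be integers, while dissimilarities are unrestricted. A certificate shows that a value of the split is attained, not that it is the largest one. Contiguity constraints are not considered.

## 2. Definitions and Problem Statement

Let $O_1,\dots,O_N$ be entities with dissimilarities $d_{kl}=d_{lk}\ge0$ and positive integer **weights** $w_k$. The **split** $s(P)$ of a partition $P$ into at least two clusters is the least dissimilarity between entities of different clusters. Following Hansen, Jaumard and Musitu (1990), **Problem P1** asks for a partition of maximum split into exactly $M$ clusters, each of weight at most a given integer $\bar w$. **Problem P2** allows any number of clusters from 2 to $M$.

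For $s\ge0$, join $O_k$ and $O_l$ when $d_{kl}<s$. The connected components are the vertex sets of the trees of the single-linkage forest $F(s)$, and we call them **trees**. A partition has split at least $s$ if and only if every tree lies within one cluster.

More generally, let each entity have $r$ non-negative integer **attributes**, the first of which is its weight. Let $b$ be an integer such that the total of each attribute over all entities is less than $2^b$. In particular, $N<2^b$. The **profile** of a partition $(C_1,\dots,C_M)$ is the $M\times r$ table of the totals of the attributes in the clusters.

All problems below reduce to the following **selection problem**. We are given $n\ge2$ non-empty sets $A_0,\dots,A_{n-1}\subseteq\{0,1,\dots,U\}$, where $U\ge1$. A **selection** is a vector $x$ with $x_i\in A_i$ for all $i$. An integer is **attainable** if it equals $\sum_i x_i$ for some selection. We write

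$$m=\sum_i|A_i|,\qquad B=\lceil\log_2(nU+1)\rceil .$$

Thus every sum fits in $B$ bits, and $\log m=O(B)$. In estimates, $\log z$ stands for $\log_2\max(z,2)$. All implied constants are absolute.

## 3. Complexity

A decision problem has **certificates of length** $h$ if some polynomial time algorithm accepts each YES instance together with a suitable word of at most $h$ bits, and accepts no NO instance with any word. The obvious certificate for a selection problem has an entry for each of the $n$ sets, and $n$ may be exponential in $B$. Our main result replaces it by a word of length polynomial in $B$.

**Theorem 1.** *There is a deterministic algorithm, SINE, with the following property. For every selection problem and every attainable $t$, there is a word $\omega$ of $O(B^3\log m)$ bits such that:*

*(i) given only $\omega$, $i$ and $A_i$, the algorithm returns an element $x_i\in A_i$ in time $|A_i|\,B^{O(1)}$;*

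*(ii) $x_0+\dots+x_{n-1}=t$.*

The proof occupies Sections 4 and 5. We call a decoding rule **local** if, as in (i), it sees only the word, the index and the set at hand. Such a rule is a coordination protocol in the sense of Cummings et al. (2016).

We first apply the theorem to clustering.

**Theorem 2.** *Let $P$ be any partition into $M\ge2$ clusters, with attributes as in Section 2. There is a partition $P'$ with the same profile and with $s(P')\ge s(P)$ which can be computed from the data and a word of $O((Mrb)^3\log N)$ bits. The computation takes $O(N^2)+N(Mrb)^{O(1)}$ operations, a comparison of dissimilarities counting as one.*

*Proof.* The word begins with $M$, $b$ and two indices $k,l$ such that $d_{kl}=s(P)$. From these, compute the trees $T_0,\dots,T_{n-1}$ of $F(s(P))$ in $O(N^2)$ operations, numbering them in the order of their first entities. We have $M\le n\le N$.

Let $W_{ih}$ be the total of attribute $h$ in $T_i$, and put

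$$c_i=\sum_{h=1}^{r}W_{ih}2^{b(h-1)},\qquad A_i=\{c_i\,2^{rb(j-1)}: j=1,\dots,M\}.$$

Since $c_i>0$, selections correspond exactly to assignments of the trees to $M$ clusters. No carry occurs when a selection is summed in base $2^b$, so the digits of the sum are the entries of the profile.

The partition $P$ is such an assignment. Let $t$ be its sum, and append the word of Theorem 1 for $t$. Here $B=O(Mrb)$ and $m\le N^2$, which gives the stated length and time. The decoded assignment has the profile of $P$. Its clusters have positive weights and so are non-empty. No tree is divided, so its split is at least $s(P)$. •

Every constraint or criterion which depends only on the profile is therefore preserved. If P1 or P2 is feasible, the total weight is at most $M\bar w$, and we may take $r=1$ and $b=O(\log(M\bar w))$. Hence **some optimal partition is described by $O(M^3\log^4(M\bar w))$ bits**.

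Homogeneity can be included when the entities are points $u_k$ with non-negative integer coordinates. Take as attributes the weight, the constant 1 and the coordinates. The within-cluster sum of squares

$$\sum_k\|u_k\|^2-\sum_{j}\frac1{|C_j|}\Big\|\sum_{O_k\in C_j}u_k\Big\|^2$$

is determined by the profile. Theorem 2 then describes a minimum variance partition subject to both a weight bound and a lower bound on the split.

We now turn to decision problems.

**Weight-Constrained-Maximum-Split Clustering (WCMSC):**

*Instance:* Entities, integer weights and dissimilarities as above; integers $M\ge2$ and $\bar w$; a number $\bar s$.

*Question:* Can the entities be divided into $M$ clusters of weight at most $\bar w$, with split at least $\bar s$?

**Subset Sum:**

*Instance:* Positive integers $a_0,\dots,a_{n-1}$ and $t$, written in binary.

*Question:* Is $\sum_{i\in I}a_i=t$ for some set $I$ of indices?

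**Theorem 3.** *The following problems have certificates of the stated lengths:*

*(i) WCMSC: $O(M^3\log^4(M\bar w))$, and $O(M^3\log^4N)$ when all weights are 1;*

*(ii) Subset Sum: $O(\log^4t)$;*

*(iii) packing items of positive integer sizes into $M$ bins of capacity $c$: $O(M^3\log^4(Mc))$;*

*(iv) the knapsack decision problem, with all weights and profits in $\{1,\dots,\Delta\}$: $O(\log^4\Delta)$;*

*(v) solvability in 0-1 variables of $r$ linear equations with coefficients in $\{-\Delta,\dots,\Delta\}$: a polynomial in $r$ and $\log\Delta$.*

*Proof.* In each case the verifier runs the decoder for its allotted time and checks the resulting solution against the instance. It therefore accepts no NO instance. It remains to bound the length for YES instances. Those with fewer than two items or variables are decided directly.

(i) Apply Theorem 2 with $r=1$. The total weight is at most $M\bar w$, and equals $N$ for unit weights.

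(ii) Discard the items larger than $t$. If $n>t$, dynamic programming in $O(nt)$ steps is polynomial and needs no certificate. Otherwise apply Theorem 1 to $A_i=\{0,a_i\}$, for which $B=O(\log t)$.

(iii) The total size, and hence $n$, is at most $Mc$. For an item of size $a_i$ take $A_i=\{a_i(Mc+1)^j:0\le j<M\}$. The sum of a selection determines the loads of all bins, and $B=O(M\log(Mc))$.

(iv) If $n>\Delta$, dynamic programming over the total weight is polynomial. Otherwise take $A_i=\{0,\ a_i+(n\Delta+1)v_i\}$ for an item of weight $a_i$ and profit $v_i$. The sum determines both totals, and $B=O(\log\Delta)$.

(v) Eisenbrand and Weismantel (2020) solve integer programs with $r$ equations, coefficients bounded by $\Delta$ and bounded variables in time $(2r\Delta)^{O(r^2)}$ times a polynomial in the input length. This is polynomial if the number $n$ of variables satisfies $\log n\ge r^2\log(2r\Delta)$. Otherwise, encode $v\in\{-\Delta,\dots,\Delta\}^r$ by

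$$\kappa(v)=\sum_{h=1}^r(v_h+\Delta)(2n\Delta+1)^{h-1},$$

and take $A_i=\{\kappa(0),\kappa(v^i)\}$, where $v^i$ is the $i$-th column. The sum of a selection determines all left-hand sides. Both $B=O(r\log(2n\Delta))$ and $\log m$ are polynomial in $r$ and $\log\Delta$. •

Part (iii) limits what can be reduced to unary bin-packing. Suppose a problem with parameter $k$ and input length $z$ has a fixed-parameter many-one reduction to it, with the number of bins as parameter. Then that problem has certificates of $f(k)\log^4z$ bits, checkable in fixed-parameter time. In particular, unary bin-packing can be hard for the class XNLP only if every problem in XNLP has such certificates.

## 4. General Algorithm

A word consists of:

- integers $q\ge2$ and $K\ge1$;
- non-negative integers $\alpha_0,\dots,\alpha_{\ell-1}$, where $\ell=\lceil\log_2n\rceil$;
- **frequencies** $\theta_1,\dots,\theta_J\in\{0,\dots,q-1\}$, not necessarily distinct;
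- a list of **exceptions**, which are pairs $(i,a)$ with $a\in A_i$.

Let $\beta_h(i)$ be the binary digit of $i$ of value $2^h$. The word defines **multipliers** $\mu_i$ and an odd function $g$:

$$\mu_i=K+\sum_{h<\ell}\alpha_h\beta_h(i),\qquad g(y)=\sum_{j=1}^{J}\sin\frac{2\pi\theta_jy}{q}. \tag{1}$$

The algorithm compares the elements of $A_i$ two at a time, using the sign of $g$, and keeps the winner.

**Algorithm SINE**

(a) **Exceptions.** If the word lists a pair $(i,a)$, return $a$ and stop.

(b) **Initialization.** Compute $\mu_i$. Let $c$ be the first element of $A_i$.

(c) **Comparisons.** For each further element $a$ of $A_i$, compute $g(\mu_i(a-c))$ with error less than 1. If the computed value is negative, set $c$ to $a$.

(d) **Result.** Return $c$.

Say that a word **separates** a selection $x^*$ if all its exceptions have the form $(i,x_i^*)$ and, for every index $i$ without an exception,

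$$g(\mu_i(a-x_i^*))\ge2\qquad\text{for all }a\in A_i\setminus\{x_i^*\}. \tag{2}$$

**Lemma 1.** *If the word separates $x^*$, algorithm SINE returns $x_i^*$ for every $i$. Its running time is $|A_i|$ times a polynomial in $B$ and the length of the word.*

*Proof.* Suppose $i$ has no exception. If $x_i^*$ is not the first element, it is compared at some point with an element $c\ne x_i^*$. As $g$ is odd, (2) gives $g(\mu_i(x_i^*-c))\le-2$, so $c$ becomes $x_i^*$. Once $c=x_i^*$, (2) shows that it is never replaced.

To evaluate $g(y)$, reduce each $\theta_jy$ modulo $q$ exactly, and compute each sine with error less than $1/(J+1)$. This takes polynomial time. •

## 5. Constructing the Word

We first choose multipliers which make one selection the only solution of a congruence.

**Lemma 2.** *Put $S=nU+1$, $K=\ell nS^3$ and $q=2KS$. For every attainable $t$ there are $\alpha_0,\dots,\alpha_{\ell-1}\in\{0,\dots,nS^2-1\}$ and a selection $x^*$ of sum $t$ such that, for every selection $x\ne x^*$,*

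$$\sum_i\mu_i(x_i-x_i^*)\not\equiv0\pmod q. \tag{3}$$

*Proof.* Add copies of $\{0\}$ until there are $2^\ell$ sets. Every partial sum of a selection lies in $\{0,\dots,S-1\}$.

A *block of level* $h$ is a set of indices $\{j2^h,\dots,(j+1)2^h-1\}$. The *cost* of a selection on such a block $I$ is

$$\sum_{i\in I}x_i\sum_{k<h}\alpha_k\beta_k(i).$$

We choose $\alpha_0,\alpha_1,\dots$ in turn so that, on every block, each attainable sum has exactly one selection of minimum cost. This holds at level 0, where the sum determines the selection.

Assume that it holds at level $h$. Take a block of level $h+1$, with halves $I_0$ and $I_1$, and a sum $\sigma$ attainable on it. Let $f_0$ and $f_1$ give the minimum costs on the halves as functions of their sums. Among the selections with sum $u$ on $I_1$ and $\sigma-u$ on $I_0$, if there are any, the minimum cost is

$$f_0(\sigma-u)+f_1(u)+\alpha_hu, \tag{4}$$

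and exactly one selection attains it.

As $u$ varies, the expressions (4) are at most $S$ affine functions of $\alpha_h$, with distinct slopes. Two of them can both attain the minimum only at a breakpoint of their lower envelope, and there are at most $S-1$ breakpoints. There are at most $n$ blocks of level $h+1$, and at most $S$ values of $\sigma$ for each. So fewer than $nS^2$ values of $\alpha_h$ produce a tie for any of these minima. Choosing another value completes the induction.

Let $x^*$ be the selection of minimum cost with sum $t$ on the block of level $\ell$. All costs on this block lie in $[0,K)$, and $0<\mu_i<2K$. The left-hand side of (3) is therefore less than $q$ in absolute value. It equals

$$K\Big(\sum_ix_i-t\Big)+\operatorname{cost}(x)-\operatorname{cost}(x^*).$$

If it is divisible by $q$, it is zero. The two costs differ by less than $K$, so $x$ then has sum $t$ and the same cost as $x^*$. Hence $x=x^*$. •

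Call finite sets of integers $Y_0,\dots,Y_{n-1}$, possibly empty, **zero-sum free modulo $q$** if

$$\sum_{i\in I}y_i\not\equiv0\pmod q$$

for every non-empty set $I$ of indices and every choice of $y_i\in Y_i$, $i\in I$. Such a family must be unbalanced between $y$ and $-y$, and the next lemma shows that one sine detects this.

**Lemma 3.** *Let $q\ge2$ and $L=\ln(2q)$, and let $Y_0,\dots,Y_{n-1}$ be zero-sum free modulo $q$. Let $\rho$ be a probability distribution on the pairs $(i,y)$ with $y\in Y_i$, such that*

$$\sum_{y\in Y_i}\rho(i,y)\le\frac1{8L^2}\qquad\text{for every }i. \tag{5}$$

*Then there is $\theta\in\{0,\dots,q-1\}$ with*

$$\sum_{i,y}\rho(i,y)\sin\frac{2\pi\theta y}{q}\ge\frac1L .$$

*Proof.* Put $p(i,y)=L\rho(i,y)$ and $p_i=\sum_yp(i,y)$. Then $L>1$, $\sum_ip_i=L$ and $p_i\le1/(8L)$.

Independently for each $i$, draw $y\in Y_i$ with probability $p(i,y)$, and draw nothing with probability $1-p_i$. Let $X$ be the sum of the elements drawn. Since the family is zero-sum free, $q$ divides $X$ only if nothing is drawn. Hence

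$$\Pr[X\equiv0\ (\mathrm{mod}\ q)]=\prod_i(1-p_i)\le\exp(-L)=\frac1{2q}.$$

Let $\zeta=\exp(2\pi\sqrt{-1}/q)$. By independence,

$$\varphi(\theta):=\mathbb E\,\zeta^{\theta X}=\prod_i(1+z_i),\qquad z_i=\sum_{y\in Y_i}p(i,y)(\zeta^{\theta y}-1).$$

Summing over the frequencies gives

$$\sum_{\theta=0}^{q-1}\varphi(\theta)=q\Pr[X\equiv0\ (\mathrm{mod}\ q)]\le\frac12 .$$

As $\varphi(0)=1$, there is a $\theta$ with $\operatorname{Re}\varphi(\theta)<0$. Fix it.

We have $|z_i|\le2p_i<1/2$. Let $\Lambda=\sum_i\operatorname{Log}(1+z_i)$, with the principal logarithm. Since $\exp\Lambda=\varphi(\theta)$ has negative real part, $|\operatorname{Im}\Lambda|>\pi/2$. On the other hand, $|\operatorname{Log}(1+z)-z|\le|z|^2$ for $|z|\le1/2$, so

$$\Big|\Lambda-\sum_iz_i\Big|\le4\sum_ip_i^2\le4\cdot\frac1{8L}\cdot L=\frac12 .$$

It follows that

$$L\,\Big|\sum_{i,y}\rho(i,y)\sin\frac{2\pi\theta y}{q}\Big|=\Big|\operatorname{Im}\sum_iz_i\Big|>\frac\pi2-\frac12>1 .$$

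If the sum on the left is negative, replace $\theta$ by $q-\theta$. •

Repeated use of Lemma 3 gives a structure theorem.

**Theorem 4.** *Let $q\ge2$ and $L=\ln(2q)$. Let $Y_0,\dots,Y_{n-1}$ be zero-sum free modulo $q$, with $\sum_i|Y_i|\le m$ and $m\ge1$. There are a set $R$ of indices and frequencies $\theta_1,\dots,\theta_J\in\{0,\dots,q-1\}$ such that*

$$|R|+J\le\lceil8L^2(1+\ln m)\rceil$$

*and the function $g$ of (1) satisfies $g(y)\ge2L$ for all $i\notin R$ and all $y\in Y_i$.*

*Proof.* Start with $R$ empty and no frequencies, so that $g=0$. Put $\eta=1/(2L)$ and

$$\Phi=\sum_{i\notin R}\ \sum_{y\in Y_i}\exp(-\eta g(y)).$$

Initially $\Phi\le m$. While $\Phi>\exp(-1)$, let $\rho(i,y)=\exp(-\eta g(y))/\Phi$ for $i\notin R$, let $\rho(i,y)=0$ for $i\in R$, and perform one of two steps.

*Case 1: some index $i$ violates (5).* Add $i$ to $R$. This multiplies $\Phi$ by at most $1-1/(8L^2)$.

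*Case 2: (5) holds.* Append the frequency $\theta$ of Lemma 3. Since $\exp u\le1+u+u^2$ for $|u|\le1$, this multiplies $\Phi$ by

$$\sum_{i,y}\rho(i,y)\exp\Big(-\eta\sin\frac{2\pi\theta y}{q}\Big)\le1-\frac\eta L+\eta^2=1-\frac1{4L^2}.$$

Each step increases $|R|+J$ by one and multiplies $\Phi$ by at most $\exp(-1/(8L^2))$. The process therefore stops within the stated number of steps. Every term of $\Phi$ is then at most $\exp(-1)$, which means that $g(y)\ge1/\eta=2L$. •

For comparison, a zero-sum free sequence of more than $q/2$ residues becomes, after multiplication by a unit, a sequence of positive integers with sum below $q$ (Savchev and Chen 2007). Theorem 4 gives a weaker form of positivity, but is informative as soon as the length exceeds a fixed power of $\log q$.

*Proof of Theorem 1.* Take $K$, $q$, the $\alpha_h$ and $x^*$ from Lemma 2, and put

$$Y_i=\{\mu_i(a-x_i^*):a\in A_i\setminus\{x_i^*\}\}.$$

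Choosing one element from each of some of these sets amounts to changing $x^*$ at the corresponding indices. By (3), the sets $Y_i$ are zero-sum free modulo $q$.

Apply Theorem 4, and list $(i,x_i^*)$ as an exception for each $i\in R$. Since $2L>2$, the resulting word separates $x^*$. By Lemma 1, SINE returns $x^*$, whose sum is $t$.

Finally, $q=2\ell nS^4\le2S^6$ and $S\le2^B$. Thus $L=O(B)$, and every integer in the word has $O(B)$ bits. The number of these integers is

$$2+\ell+J+2|R|=O(B^2\log m).$$

The length is $O(B^3\log m)$. This is polynomial in $B$, so Lemma 1 also gives the time bound. •

## 6. Example

Let $M=2$ and $\bar w=46$, and suppose that $F(s)$ has six trees, of weights

$$6,\ 8,\ 13,\ 15,\ 22,\ 27 .$$

The total is 91, so one cluster must weigh exactly 46. The First Fit Decreasing heuristic uses three bins. For two clusters it suffices to take $A_i=\{0,a_i\}$, where $a_i$ is the weight of tree $i$, and $t=46$.

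Three weights are congruent to $1$ modulo 7 and three to $-1$. As $46\equiv-3\pmod 7$, the only solution is $\{6,13,27\}$, and no isolation is needed. Take $q=7$, $K=1$, all $\alpha_h=0$, three frequencies equal to 1 and no exception. Then $g(y)=3\sin(2\pi y/7)$. Every argument in (2) is congruent to 1, and $g(1)>2$. Algorithm SINE puts a tree in the first cluster exactly when $\sin(2\pi a_i/7)<0$.

In general a rule must use the index as well as the weight. In the example of Hansen, Jaumard and Musitu (1990, Section 6), the forest $F(6)$ has three trees of weight 3.5, and the bound is 10. A rule based on weight alone would put them in one cluster, of weight at least 10.5. The multipliers serve to distinguish such trees.

## 7. A Lower Bound

A selection problem has at most $2^B$ attainable sums, so words of $O(B)$ bits might be hoped for. No local rule achieves this, even with unlimited time. The proof is an adversary argument of the kind used for on-line learning of threshold functions (Littlestone 1988; Maass and Turán 1994).

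**Theorem 5.** *Let $k\ge1$, $d=2^k$, $n=d^2k$ and $Q=nd$. Consider a rule which chooses $x_i\in\{0,a_i\}$ from a word, $i$ and $a_i$ alone. Suppose that, with suitable words, it produces every attainable sum of every sequence of $n$ positive integers below $Q^{2d}$. Then some instance requires a word of at least $n$ bits. With $U=Q^{2d}$, we have $n=\Theta(B^2/\log B)$.*

*Proof.* For $0\le h<d$ and an integer $z=\sum_{j<d}z_jd^j$ written in base $d$, put

$$a(h,z)=Q^{d+h}+\sum_{j<d}z_jQ^j<Q^{2d}.$$

We build a sequence and a selection on which every word of fewer than $n$ bits makes a mistake. There are fewer than $2^n$ such words.

For each $h$ in turn, start with the interval $[0,d^d]$ and halve it $dk$ times as follows. Let $z$ be its midpoint, and let $a(h,z)$ be the next item. Declare this item selected or rejected, in such a way that at most half of the words which have made no mistake so far agree with the declaration. Keep the upper half of the interval if the item is selected, and the lower half otherwise. The final interval has length 1; call its midpoint $u_h$.

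After all $n$ items, every short word has made a mistake. It remains to show that no other selection has the sum of the declared one.

Let item $i$ be $a(h_i,z^{(i)})$. Put $\varepsilon_i=-1$ if it is selected and $\varepsilon_i=1$ otherwise. By construction,

$$\varepsilon_i\,(z^{(i)}-u_{h_i})>0\qquad\text{for all }i. \tag{6}$$

A second selection with the same sum would give a non-empty set $I$ with $\sum_{i\in I}\varepsilon_ia_i=0$. In this sum, the coefficient of each power of $Q$ is less than $Q$ in absolute value. All coefficients therefore vanish, since the lowest non-zero one would be divisible by $Q$. Hence $\sum_{i\in I}\varepsilon_iz^{(i)}=0$, and $\sum_{i\in I,\,h_i=h}\varepsilon_i=0$ for every $h$. Summing (6) over $I$ gives $0>0$, a contradiction.

The last assertion follows from $B=\Theta(dk)$. •

On these instances Theorem 1 uses $O(B^3\log B)$ bits, so the gap is a factor of $B$, up to logarithms.

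## 8. Conclusions

With integer weights and few clusters, a weight-constrained maximum split partition has a short description, although finding it is NP-hard. The description consists of a level of the dendrogram, a few multipliers and frequencies, and a few exceptions. It exists because a solution can be made unique, and a unique solution is always visible in the phase of a Fourier coefficient. The same fact gives Subset Sum certificates of polylogarithmic length in the target.

Two questions remain open. The first is the gap between Theorems 1 and 5. The second is whether the cardinality constrained problem belongs to W[P], that is, whether $f(M)\log N$ bits suffice with fixed-parameter verification, where we obtain $O(M^3\log^4N)$. Theorem 5 indicates that a decoder achieving this could not treat the trees one at a time.
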